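# Paraconvex Multifunctions and Paramonotone Normal Cones beyond Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:X\rightrightarrows Y$ be a closed multifunction between real Banach spaces, and let $\rho$ be a modulus function on $X$. Ngai, Tron, Vu and Théra characterized the $\rho$-paraconvexity of $F$ by the $\rho$-paramonotonicity of its graphical normal cone when $Y$ is reflexive, under further assumptions, and asked whether reflexivity is needed. We prove that, in all Banach spaces, paramonotonicity of the truncated Clarke normal cone is equivalent to paraconvexity of the lower semicontinuous envelope of the distance function of $F$. We then determine all triples $(X,Y,\rho)$ for which this forces $F$ itself to be paraconvex. For $\dim X\ge2$ and $\rho=\|\cdot\|^\gamma$ with $1<\gamma\le2$, this happens exactly when $Y$ is reflexive. A normal cone criterion along lines characterizes paraconvexity of closed multifunctions in all Banach spaces. Finally, for closed multifunctions, one of the two qualification conditions in the known coderivative sum rule is shown to be redundant.

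**Keywords** Paraconvexity · Paramonotonicity · Normal cone · Reflexivity · James' theorem · Coderivative

**Mathematics Subject Classification** 49J52 · 49J53 · 46B10

## 1 Introduction and Preliminaries

A closed subset of a Banach space is convex exactly when its Clarke normal cone is monotone. One may hope that this equivalence survives when both properties are relaxed by a small error term. For multifunctions, the natural relaxation of convexity is the paraconvexity of Rolewicz [19]. It allows a convex combination of two points of the graph to miss the graph by a controlled amount in the image variable.

Jourani proved an open mapping theorem for $\gamma$-paraconvex multifunctions [9] and related paraconvex functions to generalized monotonicity [10]. Ngai and Penot studied paraconvex functions and sets [15], and Huang [6] gave normal cone characterizations for finite-dimensional image spaces. Further characterizations are due to Mokhtar-Kharroubi [11], and Penot [17] treats the related class of subconvex relations. For recent algorithmic uses of paraconvexity, see [7].

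The closest work is that of Ngai, Tron, Vu and Théra [16]. Their Theorems 5.3 and 5.4 compare three properties of a closed multifunction $F:X\rightrightarrows Y$: paraconvexity of $F$, paraconvexity of the lower semicontinuous envelope $\varphi_F$ of its distance function, and paramonotonicity of its normal cone. For Clarke normals, they obtain the equivalence when $Y$ is reflexive with a strictly convex Kadec–Klee norm and $F$ is norm-to-weak closed with convex values. For Fréchet normals, they obtain it when $X$ is Asplund and $Y$ is reflexive. Their Open problems 1 and 2 ask what remains true without reflexivity. Their Open problem 3 concerns the two qualification conditions in their coderivative sum rule. We know of no later answer to these questions.

Our results for closed multifunctions are the following.

- In all Banach spaces, paramonotonicity of the truncated Clarke normal cone is equivalent to paraconvexity of $\varphi_F$. No assumption on the norm, on the values or on weak closedness is needed. For $\rho=\|\cdot\|^2$, the constants correspond exactly (Theorem 4.1).
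- These properties imply paraconvexity for every closed $F$ if and only if $Y$ is reflexive or $\rho$ satisfies an explicit degeneracy condition (Theorem 5.1). This settles Open problem 1 and shows that the full equivalence asked for in Open problem 2 is false.
- In all Banach spaces, $F$ is paraconvex if and only if its restrictions to lines have uniformly paramonotone truncated normal cones (Corollary 5.2).
- In the sum rule [16, Theorem 6.1], the metric condition follows from the condition on the domains (Theorem 6.1). This is a partial answer to Open problem 3.

One auxiliary assertion of [16, Theorem 5.3] is covered here only in Asplund spaces; see Remark 4.1.

### 1.1 Tools from Variational Analysis

Throughout, $X$ and $Y$ are real Banach spaces, and products carry the sum norm. Points of $Z=X\times Y$ are written $z=(x,y)$ or $w=(u,v)$. Given $z_0,z_1$, we put $z_t=(x_t,y_t)=(1-t)z_0+tz_1$. The symbols $\mathbb B$ and $\mathbb S$ denote closed unit balls and unit spheres. A multifunction is *closed* if its graph is closed. Graphs are assumed nonempty.

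Let $\bar z\in G\subseteq Z$. The Bouligand and Clarke tangent cones are
$$
T^-_G(\bar z)=\Big\{e:\ \liminf_{s\downarrow0}\frac{d(\bar z+se,G)}{s}=0\Big\},\qquad
T^\uparrow_G(\bar z)=\Big\{e:\ \lim_{G\ni w\to\bar z,\ s\downarrow0}\frac{d(w+se,G)}{s}=0\Big\}.
$$
The second is convex and contained in the first. Their negative polars are $N^-_G(\bar z)$ and $N^\uparrow_G(\bar z)$. The Fréchet normal cone $\hat N_G(\bar z)$ consists of the $z^*$ such that $\langle z^*,z-\bar z\rangle\le o(\|z-\bar z\|)$ for $z\in G$. One always has $\hat N_G\subseteq N^-_G\subseteq N^\uparrow_G$.

We say that $N$ is an *admissible normal cone* to $G$ if $N=N_G^\uparrow$, or if $X,Y$ are Asplund and $N=\hat N_G$. For a convex function, $\partial$ denotes the usual subdifferential.

**Lemma 1.1** *Let $G$ be closed and $N$ admissible. Let $g:Z\to\mathbb R$ be convex, Lipschitz and bounded below on $G$. Then there are $w_n\in G$, $q_n\in Z$, $w_n^*\in N(w_n)$ and $\zeta_n\in-\partial g(q_n)$ such that*
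$$
g(w_n)\to\inf_G g,\qquad \|w_n-q_n\|\to0,\qquad \|w_n^*-\zeta_n\|\to0 .
$$

*Proof* Let $\varepsilon>0$. Ekeland's principle [4] gives $\bar w\in G$ with $g(\bar w)\le\inf_Gg+\varepsilon$ that minimizes $g_\varepsilon=g+\varepsilon\|\cdot-\bar w\|$ on $G$. In the Clarke case, $0\in\partial g_\varepsilon(\bar w)+N(\bar w)$ by [2, Corollary to Proposition 2.4.3]. In the Fréchet case, the fuzzy sum rule ([5], [12, Theorem 2.33]) gives $w\in G$ and $q$ within $\varepsilon$ of $\bar w$ such that $0\in\partial g_\varepsilon(q)+N(w)+\varepsilon\mathbb B_{Z^*}$. Since $\partial g_\varepsilon(q)\subseteq\partial g(q)+\varepsilon\mathbb B_{Z^*}$, it remains to let $\varepsilon\downarrow0$. □

We also use James' theorem [8]: a nonreflexive Banach space carries a continuous linear functional that does not attain its norm.

## 2 Paraconvexity of a Multifunction and of Its Envelope

We follow the terminology of [16].

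**Definition 2.1** A *modulus function* is a continuous, convex, even function $\rho:X\to[0,\infty)$ with $\rho(0)=0$ and $\rho(x)/\|x\|\to0$ as $x\to0$.

By convexity, $\rho(sh)\le s\rho(h)$ for $s\in[0,1]$. Put
$$
\tilde\rho(h)=\int_0^1\frac{\rho(sh)}{s}\,ds .
$$
This function is convex and even, and $0\le\tilde\rho\le\rho$. It is therefore again a modulus function. If $\rho=\|\cdot\|^\gamma$, then $\tilde\rho=\rho/\gamma$.

For $F:X\rightrightarrows Y$ with graph $G$, let $d_F(x,y)=d(y,F(x))$. The lower semicontinuous envelope of $d_F$, which we call the *envelope of $F$*, is
$$
\varphi_F(x,y)=\lim_{\delta\downarrow0}\ \inf\{\|y-v\|:\ (u,v)\in G,\ \|u-x\|<\delta\}.
$$
It is $1$-Lipschitz in $y$, and $d(\cdot,G)\le\varphi_F\le d_F$. Its domain has the form $C_F\times Y$, where $\operatorname{Dom}F\subseteq C_F\subseteq\operatorname{cl}\operatorname{Dom}F$. If $F$ is closed, then $G=\{\varphi_F=0\}$. We write $\varphi$ and $C$ when $F$ is understood.

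**Definition 2.2** Let $\kappa\ge0$. The multifunction $F$ is *$(\rho,\kappa)$-paraconvex* if
$$
y_t\in F(x_t)+\kappa t(1-t)\rho(x_1-x_0)\mathbb B_Y\qquad(z_0,z_1\in G,\ 0<t<1).\tag{1}
$$
Its envelope is *$(\rho,\kappa)$-paraconvex* if
$$
\varphi(z_t)\le(1-t)\varphi(z_0)+t\varphi(z_1)+\kappa t(1-t)\rho(x_1-x_0)\qquad(z_0,z_1\in Z,\ 0<t<1).\tag{2}
$$
We say *$\rho$-paraconvex* when some $\kappa$ works.

The envelope is *radially continuous* if it is continuous, as a map into $[0,\infty]$, on each segment with endpoints in its domain. The multifunction is *norm-to-weak closed* if $v\in F(x)$ whenever $(u_n,v_n)\in G$, $u_n\to x$ and $v_n\to v$ weakly.

The next lemma adapts arguments from [16, Proposition 2.2 and Lemma 4.1].

**Lemma 2.1**

(i) *If (2) holds for all $z_0,z_1\in G$, then it holds for all $z_0,z_1\in Z$. In particular, (1) implies (2).*

(ii) *If (2) holds, then $C$ is convex and $\varphi$ is radially continuous.*

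(iii) *If (2) holds and $F$ is closed, then $F$ has convex values and is norm-to-weak closed. If moreover $Y$ is reflexive, then $\varphi=d_F$.*

(iv) *Suppose that (2) holds, that $F$ is closed, and that $\varphi(z_t)=d_F(z_t)$ whenever $z_0,z_1\in G$, $x_0\ne x_1$ and $0<t<1$. Then $F$ is $(\rho,\kappa')$-paraconvex for every $\kappa'>\kappa$.*

*Proof* (i) Let $z_0,z_1\in\operatorname{Dom}\varphi$. Choose $(u_i^n,v_i^n)\in G$ with $u_i^n\to x_i$ and $\|y_i-v_i^n\|\to\varphi(z_i)$. Since $\varphi$ is $1$-Lipschitz in $y$,
$$
\varphi(u_t^n,y_t)\le(1-t)\|y_0-v_0^n\|+t\|y_1-v_1^n\|+\kappa t(1-t)\rho(u_1^n-u_0^n).
$$
Lower semicontinuity now gives (2).

(ii) Convexity of $C$ is immediate. Applying (2) on $[z_s,z_0]$ and on $[z_s,z_1]$ shows that $\varphi$ is upper semicontinuous at $z_s$ along $[z_0,z_1]$. It is also lower semicontinuous.

(iii) Taking $x_0=x_1$ in (2) shows that the values are convex. Let $w_n=(u_n,v_n)\in G$ with $u_n\to x$ and $v_n\to v$ weakly. Put $M_m=\sup_{i,j\ge m}\rho(u_i-u_j)$, so that $M_m\to0$.

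We claim that $\varphi\le\kappa M_m$ on the convex hull of $\{w_n:n\ge m\}$. Suppose this bound holds at a point $z'$ of the hull, and let $j\ge m$. By convexity, $\rho(u_j-x')\le M_m$. Hence (2) gives the same bound on $[z',w_j]$, and the claim follows by induction. By Mazur's theorem and lower semicontinuity, $\varphi(x,v)\le\kappa M_m$ for all $m$. Thus $v\in F(x)$.

Now let $Y$ be reflexive and $\varphi(x,y)<\infty$. Choose $(u_n,v_n)\in G$ with $u_n\to x$ and $\|y-v_n\|\to\varphi(x,y)$. A subsequence of $(v_n)$ converges weakly to some $v$. Then $v\in F(x)$ and $\|y-v\|\le\varphi(x,y)$.

(iv) If $\rho(x_1-x_0)=0$, then $\varphi(z_t)=0$, so $z_t\in G$. Otherwise $d_F(z_t)<\kappa't(1-t)\rho(x_1-x_0)$. □

## 3 Regularity of Graphical Tangent and Normal Cones

For $\bar z\in G$, let $N^{(\rho,\kappa)}_G(\bar z)$ be the set of all $(x^*,y^*)$ such that
$$
\langle x^*,x-\bar x\rangle+\langle y^*,y-\bar y\rangle\le\kappa\|y^*\|\rho(x-\bar x)\qquad\text{for all }(x,y)\in G.\tag{3}
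$$
The following result is proved in [16, Proposition 3.1 and Theorem 3.1] under assumption (1). We need it under (2), which is strictly weaker by Theorem 5.1. The second half of the proof follows the iteration in [16], but allows errors in both variables.

**Theorem 3.1** *Let $F$ be a multifunction, not necessarily closed, whose envelope is $(\rho,\kappa)$-paraconvex. Then, for all $\bar z\in G$,*
$$
T^-_G(\bar z)=T^\uparrow_G(\bar z),\qquad N^\uparrow_G(\bar z)=N^-_G(\bar z)=\hat N_G(\bar z)=N_G^{(\rho,\kappa)}(\bar z).
$$

*Proof* Let $e\in T_G^-(\bar z)$ and $\varepsilon>0$. Since $\rho(x)=o(\|x\|)$, there are $t>0$ and $z\in G$ with
$$
\|t^{-1}(z-\bar z)-e\|<\varepsilon,\qquad \rho(x-\bar x)<\varepsilon t .
$$
These inequalities persist when $\bar z$ is replaced by a nearby $w\in G$. For such $w$ and $0<s<t$,
$$
d(w+se,G)\le\varepsilon s+\varphi\big(w+\tfrac st(z-w)\big)\le\varepsilon s+\kappa\tfrac st\rho(x-u)\le(1+\kappa)\varepsilon s .
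$$
Hence $e\in T_G^\uparrow(\bar z)$. The tangent cones therefore coincide, and so do their polars.

Clearly $N^{(\rho,\kappa)}_G(\bar z)\subseteq\hat N_G(\bar z)$. It remains to prove (3) for $z^*=(x^*,y^*)\in N_G^-(\bar z)$. Fix $z\in G$ and $\varepsilon>0$, and put $e_0=(h_0,k_0)=z-\bar z$. Choose $1=t_0>t_1>\cdots$ tending to $0$ such that
$$
\rho(t_nh)\le\varepsilon2^{-n}t_n\qquad(n\ge1,\ \|h\|\le\|h_0\|+2\varepsilon).
$$
Suppose $e_n=(h_n,k_n)$ satisfies $\bar z+t_ne_n\in G$. By (2),
$$
\varphi(\bar z+t_{n+1}e_n)\le\kappa\frac{t_{n+1}}{t_n}\rho(t_nh_n).
$$
By the definition of $\varphi$, there is $e_{n+1}$ with $\bar z+t_{n+1}e_{n+1}\in G$ and
$$
\|h_{n+1}-h_n\|\le\varepsilon2^{-n},\qquad\|k_{n+1}-k_n\|\le\kappa\frac{\rho(t_nh_n)}{t_n}+\varepsilon2^{-n}.
$$
The sequence $(e_n)$ converges to some $e=(h,k)\in T_G^-(\bar z)$, with
$$
\|h-h_0\|\le2\varepsilon,\qquad\|k-k_0\|\le\kappa\rho(h_0)+(\kappa+2)\varepsilon.
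$$
Therefore
$$
\langle z^*,e_0\rangle\le\langle z^*,e_0-e\rangle\le2\varepsilon\|x^*\|+\|y^*\|\big(\kappa\rho(h_0)+(\kappa+2)\varepsilon\big).
$$
Letting $\varepsilon\downarrow0$ gives (3). □

## 4 Paramonotonicity and Paraconvexity of the Envelope

**Definition 4.1** Let $N$ be an admissible normal cone to $G$, and let $Q$ be $\mathbb B_{Y^*}$ or $\mathbb S_{Y^*}$. The truncated cone $N\cap(X^*\times Q)$ is *$(\rho,\mu)$-paramonotone* if
$$
\langle w_1^*-w_0^*,w_1-w_0\rangle\ge-\mu\rho(u_1-u_0)
$$
whenever $w_i\in G$ and $w_i^*\in N(w_i)\cap(X^*\times Q)$ for $i=0,1$.

The next lemma uses the two-sided mean value argument behind subdifferential tests for convexity; see [3, 21] and [16, Theorem 5.2]. We apply it to the distance from $G$ in a norm that heavily penalizes the first variable. This avoids both nearest points and subgradients of $\varphi$.

**Lemma 4.1** *Let $F$ be closed, $N$ admissible, and $z_0,z_1\in\operatorname{Dom}\varphi$. Assume one of the following:*

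(A) *$N\cap(X^*\times\mathbb B_{Y^*})$ is $(\rho,\mu)$-paramonotone;*

(B) *$N\cap(X^*\times\mathbb S_{Y^*})$ is $(\rho,\mu)$-paramonotone, and $\varphi>0$ on $[z_0,z_1]$.*

*Then, for $0<t<1$,*
$$
\varphi(z_t)\le(1-t)\varphi(z_0)+t\varphi(z_1)+\mu t(1-t)\tilde\rho(x_1-x_0).\tag{4}
$$

*Proof* Put $h=x_1-x_0$. We first show that, for $0<\tau_0\le\tau_1<1$,
$$
\frac{\varphi(z_{\tau_0})-\varphi(z_0)}{\tau_0}+\frac{\varphi(z_{\tau_1})-\varphi(z_1)}{1-\tau_1}\le\mu\rho(h).\tag{5}
$$
Let $I_0=[0,\tau_0]$ and $I_1=[\tau_1,1]$. For $i=0,1$, take any affine function $\ell_i:I_i\to\mathbb R$ with
$$
\ell_i(i)>\varphi(z_i),\qquad\ell_i(\tau_i)<\varphi(z_{\tau_i}),
$$
and let $m_i$ be its slope. To obtain (5), it suffices to prove $m_0-m_1\le\mu\rho(h)$. Let $M$ be an upper bound for $\ell_0$ and $\ell_1$, and put $\|(x,y)\|_L=L\|x\|+\|y\|$ for $L>0$.

*Step 1: Localization.* There are $\delta,L_0>0$ with the following property. If $L\ge L_0$, $s\in I_i$, $w\in G$ and
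$$
\|z_s-w\|_L\le\ell_i(s),\tag{6}
$$
then $|s-\tau_i|\ge\delta$, and in case (B) also $\|y_s-v\|\ge\delta$.

Suppose not. Then, for a fixed $i$, there are $L_n\to\infty$, $s_n\to s$ and $w_n\in G$ satisfying (6), such that either $s=\tau_i$, or (B) holds and $\|y_{s_n}-v_n\|\to0$. By (6), $u_n\to x_s$. Hence
$$
\varphi(z_s)\le\liminf_n\|y_{s_n}-v_n\|\le\ell_i(s).
$$
This contradicts the choice of $\ell_i$ in the first alternative, and $\varphi(z_s)>0$ in the second.

*Step 2: Two normals.* Fix $L\ge L_0$ and define
$$
g_i(w)=\min_{s\in I_i}\big(\|z_s-w\|_L-\ell_i(s)\big).
$$
The expression being minimized is jointly convex in $(s,w)$. Thus $g_i$ is convex. It is also Lipschitz and bounded below, and
$$
\inf_Gg_i\le\varphi(z_i)-\ell_i(i)<0.
$$
Lemma 1.1 gives sequences $w_i,q_i,w_i^*,\zeta_i$, whose index $n$ we suppress. Let $s_i\in I_i$ attain the minimum in $g_i(q_i)$, and put $p_i=z_{s_i}-q_i$. For large $n$, the pair $(s_i,w_i)$ satisfies (6). Consequently $(w_i)$ and $(q_i)$ are bounded, and
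$$
\sigma:=s_1-s_0\in[2\delta,1],\qquad\|u_1-u_0-\sigma h\|\le2M/L.\tag{7}
$$

Since $-\zeta_i\in\partial g_i(q_i)$, for all $s\in I_i$ and $w\in Z$ we have
$$
\|z_s-w\|_L-\ell_i(s)\ge\|p_i\|_L-\ell_i(s_i)-\langle\zeta_i,w-q_i\rangle.
$$
Taking $s=s_i$ shows that $\zeta_i\in\partial\|\cdot\|_L(p_i)$. Taking $s=\tau_i$ and $w=z_{\tau_i}-p_i$ gives
$$
(\tau_i-s_i)\langle\zeta_i,z_1-z_0\rangle\ge(\tau_i-s_i)m_i.
$$
As $s_0<\tau_0$ and $s_1>\tau_1$, we get $\langle\zeta_0,z_1-z_0\rangle\ge m_0$ and $\langle\zeta_1,z_1-z_0\rangle\le m_1$. By monotonicity of $\partial\|\cdot\|_L$,
$$
\langle\zeta_1-\zeta_0,q_1-q_0\rangle=\sigma\langle\zeta_1-\zeta_0,z_1-z_0\rangle-\langle\zeta_1-\zeta_0,p_1-p_0\rangle\le-\sigma(m_0-m_1).\tag{8}
$$

*Step 3: Passage to the limit.* The sequences $(\zeta_i)$ are bounded, and their $Y^*$-components have norm at most $1$. In case (B), these norms equal $1$ for large $n$, because the $Y$-component of $p_i$ is nonzero by Step 1. After multiplying $w_i^*$ by positive factors tending to $1$, we may therefore assume that it belongs to the relevant truncated cone. Paramonotonicity and (8) give
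$$
\sigma(m_0-m_1)\le\mu\rho(u_1-u_0)+o(1)\qquad(n\to\infty).
$$
Put
$$
\omega(L)=\sup\{\rho(sh+b)-\rho(sh):\ 0\le s\le1,\ \|b\|\le2M/L\}.
$$
Since $\rho$ is continuous and $[0,h]$ is compact, $\omega(L)\to0$ as $L\to\infty$. By (7), $\rho(u_1-u_0)\le\sigma\rho(h)+\omega(L)$. Dividing by $\sigma$ and letting $n\to\infty$, we find
$$
m_0-m_1\le\mu\rho(h)+\frac{\mu\,\omega(L)}{2\delta}.
$$
The number $\delta$ does not depend on $L$, so (5) follows.

*Step 4: Integration.* By (5) with $\tau_0=\tau_1$, the function $\psi(s)=\varphi(z_s)$ is finite on $[0,1]$. Hence (5) applies to every subsegment. Fix $n$, and put $\alpha_j=t-tj/n$ and $\beta_j=t+(1-t)j/n$. For $1\le j\le n$, apply (5) to $[z_{\alpha_j},z_{\beta_j}]$ with $\tau_0=t/j$ and $1-\tau_1=(1-t)/j$. This gives
$$
\frac{\psi(\alpha_{j-1})-\psi(\alpha_j)}{t}+\frac{\psi(\beta_{j-1})-\psi(\beta_j)}{1-t}\le\mu\frac{\rho(jh/n)}{j}.
$$
Sum over $j$. The left side telescopes, and the right side becomes a Riemann sum for $\mu\tilde\rho(h)$. Letting $n\to\infty$ yields (4). □

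**Theorem 4.1** *Let $X,Y$ be Banach spaces, $\rho$ a modulus function, and $F:X\rightrightarrows Y$ a closed multifunction. Let $N$ be the Clarke normal cone to its graph $G$ or, if $X,Y$ are Asplund, the Fréchet normal cone. The following are equivalent:*

(a) *$\varphi_F$ is $(\rho,\kappa)$-paraconvex for some $\kappa$;*

(b) *$N=N_G^{(\rho,\kappa)}$ on $G$ for some $\kappa$;*

(c) *$N\cap(X^*\times\mathbb B_{Y^*})$ is $(\rho,\mu)$-paramonotone for some $\mu$;*

(d) *$\varphi_F$ is radially continuous, and $N\cap(X^*\times\mathbb S_{Y^*})$ is $(\rho,\mu)$-paramonotone for some $\mu$.*

*More precisely, (a) gives (b) with the same $\kappa$, and (b) gives (c) and (d) with $\mu=2\kappa$. Each of (c) and (d) implies that $\varphi_F$ is $(\tilde\rho,\mu)$-paraconvex. In particular, for $\rho=\|\cdot\|^2$, the four assertions are equivalent for each fixed $\kappa$, with $\mu=2\kappa$.*

*Proof* Theorem 3.1 gives (a)⇒(b). Adding two instances of (3) gives (b)⇒(c) with $\mu=2\kappa$. By Lemma 4.1(A), assertion (c) implies that $\varphi$ is $(\tilde\rho,\mu)$-paraconvex. Since $\tilde\rho\le\rho$, this gives (a). Together with Lemma 2.1(ii), it also gives (d) with the same $\mu$.

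Assume (d). Let $z_0,z_1\in G$ and $0<t<1$, and suppose $\varphi(z_t)>0$. The set $\{s\in[0,1]:\varphi(z_s)>0\}$ is open and contains neither endpoint. Let $(\alpha,\beta)$ be its component containing $t$. Then $\varphi(z_\alpha)=\varphi(z_\beta)=0$.

By radial continuity, $\varphi(z_a)\to0$ as $a\downarrow\alpha$, and $\varphi(z_b)\to0$ as $b\uparrow\beta$. For such $a<t<b$, Lemma 4.1(B) applies to $[z_a,z_b]$. Using $\tilde\rho((b-a)h)\le(b-a)\tilde\rho(h)$, we obtain
$$
\varphi(z_t)\le\max\{\varphi(z_a),\varphi(z_b)\}+\mu\frac{(t-a)(b-t)}{b-a}\tilde\rho(x_1-x_0).
$$
The fraction equals $\big((t-a)^{-1}+(b-t)^{-1}\big)^{-1}$, which is at most $t(1-t)$. Passing to the limit gives $\varphi(z_t)\le\mu t(1-t)\tilde\rho(x_1-x_0)$. By Lemma 2.1(i), $\varphi$ is $(\tilde\rho,\mu)$-paraconvex.

The last statement follows because $\tilde\rho=\rho/2$ when $\rho=\|\cdot\|^2$. □

**Remark 4.1** For Fréchet normals in Asplund spaces, the qualitative implications (c)⇒(a) and (d)⇒(a) are in [16, Theorem 5.4]. Their converses without reflexivity, and the Clarke case in arbitrary Banach spaces, are not.

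By Lemma 2.1(iii), the convexity of values and the norm-to-weak closedness required in [16, Theorem 5.3] follow from each of (a)–(d). Also, (a) is equivalent to paramonotonicity of the Clarke subdifferential of $\varphi$ [16, Theorem 5.1]. Hence assertions (ii)–(v) and (vii) of [16, Theorem 5.3] are equivalent in all Banach spaces. Likewise, assertions (ii)–(vii) of [16, Theorem 5.4] are equivalent in all Asplund spaces.

Assertion (vi) of [16, Theorem 5.3] involves only those Clarke subgradients of $\varphi$ with $\|y^*\|=1$. It always follows from (a). In Asplund spaces it implies (d), since Fréchet normals with $\|y^*\|=1$ are subgradients of $\varphi$ [16, Theorem 4.1(i)]. We make no claim about its sufficiency in other spaces.

## 5 From the Envelope to the Multifunction

We now ask when (2) implies (1). The first tool is a variant of the Robinson–Ursescu theorem [18, 20], which Jourani [9] extended to $\gamma$-paraconvex multifunctions. The proof follows the usual scheme of Baire category and iteration, but uses only (2).

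**Lemma 5.1** *Let $F$ be closed with $(\rho,\kappa)$-paraconvex envelope, and let $\bar x\in C$. Let $A:X\to W$ be a bounded linear operator into a Banach space. Suppose $W_0=\mathbb R_+A(C-\bar x)$ is a closed subspace.*

*Then, for each $R>0$, there are $c,\delta>0$ with the following property. For every $z\in G$ with $\|x-\bar x\|\le\delta$ and $\|y\|\le R$, there is $z'\in G$ such that*
$$
Ax'=A\bar x,\qquad\|z'-z\|\le c\|A(x-\bar x)\|.
$$

*Proof* We may assume $\bar x=0$. The function $\theta(x)=\|x\|+\rho(2x)$ is continuous and convex, and $\rho(x-u)\le\frac12(\theta(x)+\theta(u))$. Put
$$
C_n=\{x:\ \theta(x)<n,\ \varphi(x,0)<n\}.
$$
These sets increase to $C$. By (2), a convex combination of two points of $C_n$ lies in $C_m$ whenever $m\ge(1+\kappa)n$.

Since $C$ is convex and contains $0$, we have $W_0=\bigcup_{j,n\ge1}jA(C_n)$. By Baire's theorem, some $\operatorname{cl}A(C_n)$ contains a ball $b+\eta_0\mathbb B_{W_0}$. After increasing $n$, we also have $-b/j\in A(C_n)$ for some $j$. Taking convex combinations gives $\eta\mathbb B_{W_0}\subseteq\operatorname{cl}A(C_m)$, where $\eta=\eta_0/(j+1)$ and $m\ge(1+\kappa)n$. By the definition of $\varphi$, it follows that
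$$
\eta\mathbb B_{W_0}\subseteq\operatorname{cl}\{Au:(u,v)\in P\},\qquad P=\{(u,v)\in G:\ \theta(u)<m,\ \|v\|<m\}.\tag{9}
$$
Choose $r\in(0,1]$ such that $\theta\le1$ on $r\mathbb B_X$, and let $\Omega=r\mathbb B_X\times(R+1)\mathbb B_Y$. The number
$$
\Gamma=\sup\{\|w-z\|+\kappa\rho(u-x)+1:\ z\in\Omega,\ w\in P\}
$$
is finite.

Let $z\in G\cap\Omega$ with $\xi=\|Ax\|>0$. As $Ax\in W_0$, (9) gives $w\in P$ with $\|Au+\eta Ax/\xi\|<\eta/2$. Put $t=\xi/(\xi+\eta)$ and $\hat z=z+t(w-z)$. Then
$$
\|A\hat x\|=t\|Au+\eta Ax/\xi\|<\xi/2,\qquad\varphi(\hat z)\le\kappa t\rho(u-x).
$$
By the definition of $\varphi$, there is $z^+\in G$ with
$$
\|Ax^+\|<\xi/2,\qquad\|z^+-z\|\le\Gamma t\le\Gamma\xi/\eta .
$$

Put $c=2\Gamma/\eta$ and $\delta=r/(1+c\|A\|)$. Start from a point $z$ as in the statement, and repeat the step $z\mapsto z^+$. The total displacement is at most $c\|Ax\|$, so all iterates remain in $\Omega$. The process stops at, or converges to, a point $z'$ with $Ax'=0$. Since $G$ is closed, $z'\in G$. □

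**Corollary 5.1** *Let $F$ be closed with $(\rho,\kappa)$-paraconvex envelope. If $\bar x\in C$ and $\mathbb R_+(C-\bar x)$ is a closed subspace, then $\varphi(\bar x,\cdot)=d_F(\bar x,\cdot)$. Consequently, if $\operatorname{Dom}F$ is open or $C$ is contained in a line, then $F$ is $(\rho,\kappa')$-paraconvex for every $\kappa'>\kappa$.*

*Proof* Choose $(u_n,v_n)\in G$ with $u_n\to\bar x$ and $\|y-v_n\|\to\varphi(\bar x,y)$. Lemma 5.1, with $A$ the identity, gives $v_n'\in F(\bar x)$ such that $\|v_n'-v_n\|\to0$. This proves the first assertion.

Let $x_0\ne x_1$ lie in $\operatorname{Dom}F$, and let $0<t<1$. If $\operatorname{Dom}F$ is open, then $x_t$ is interior to the convex set $C$. If $C$ lies in a line, then $\mathbb R_+(C-x_t)=\mathbb R(x_1-x_0)$. In both cases Lemma 2.1(iv) applies. □

This yields a criterion for paraconvexity itself, valid in every Banach space. For $x,h\in X$ and $s\in\mathbb R$, put $F_{x,h}(s)=F(x+sh)$ and $\rho_h(s)=\rho(sh)$.

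**Corollary 5.2** *A closed multifunction $F$ between Banach spaces is $\rho$-paraconvex if and only if there is $\mu\ge0$ such that*
$$
N^\uparrow_{\operatorname{gph}F_{x,h}}\cap(\mathbb R\times\mathbb B_{Y^*})\quad\text{is }(\rho_h,\mu)\text{-paramonotone}
$$
*for all $x\in\operatorname{Dom}F$ and $h\in X$. If $Y$ is Asplund, Fréchet normals may be used instead.*

*Proof* The multifunction $F$ is $(\rho,\kappa)$-paraconvex exactly when every $F_{x,h}$ is $(\rho_h,\kappa)$-paraconvex. Necessity therefore follows from Lemma 2.1(i) and Theorem 4.1. Conversely, Theorem 4.1 and Corollary 5.1 show that every $F_{x,h}$ is $(\rho_h,\mu+1)$-paraconvex. □

It remains to decide when the normal cone to the whole graph suffices.

**Definition 5.1** Put
$$
\Theta_\rho=\Big\{h\in X:\ \liminf_{t\downarrow0}\frac{\rho(th)}{t^2}=0\Big\}.
$$
We call $\rho$ *degenerate* if $\Theta_\rho\cap E$ is dense in $E$ for every two-dimensional subspace $E\subseteq X$.

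If $\dim X\le1$, every modulus function is degenerate. If $\dim X\ge2$, then $\|\cdot\|^\gamma$ is degenerate exactly when $\gamma>2$. The role of the exponent $2$ goes back to Rolewicz [19].

**Theorem 5.1** *For Banach spaces $X,Y$ and a modulus function $\rho$ on $X$, the following are equivalent:*

(i) *every closed $F:X\rightrightarrows Y$ with $\rho$-paraconvex envelope is $\rho$-paraconvex;*

(ii) *every closed $F:X\rightrightarrows Y$ whose Clarke normal cone satisfies Theorem 4.1(c) is $\rho$-paraconvex;*

(iii) *$Y$ is reflexive or $\rho$ is degenerate.*

*If (iii) fails, there is a closed $F$ satisfying (a)–(d) of Theorem 4.1 that is not paraconvex for any modulus function. It can be chosen with bounded graph and with a compact convex two-dimensional domain.*

*Proof* Assertions (i) and (ii) are equivalent by Theorem 4.1.

**(iii)⇒(i).** Let $F$ be closed and satisfy (2). The reflexive case, known from [16, Proposition 2.2], follows from Lemma 2.1(iii) and (iv). Suppose $\rho$ is degenerate. By Corollary 5.1, we may assume that $C$ is not contained in a line. We show that $G$ is then convex.

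First let $z_0,z_1\in\operatorname{Dom}\varphi$ with $h=x_1-x_0\in\Theta_\rho$. The function $\psi(s)=\varphi(z_s)$ is continuous, and (2) gives
$$
\psi(s-\tau)+\psi(s+\tau)-2\psi(s)\ge-\tfrac\kappa2\rho(2\tau h).\tag{10}
$$
Suppose $\psi$ were not convex. Then, for some $\varepsilon>0$ and some affine $\ell$, the function $\psi(s)+\varepsilon s^2-\ell(s)$ would have an interior local maximum. At that point, the left side of (10) would be at most $-2\varepsilon\tau^2$ for all small $\tau$. This contradicts $h\in\Theta_\rho$. Thus $\psi$ is convex.

Now let $z_0,z_1\in G$. Since the values of $F$ are convex, we may assume $x_0\ne x_1$. Choose $\bar x\in C$ off the line through $x_0$ and $x_1$, and put $\bar z=(\bar x,0)$. Define
$$
z_0'=(1-\alpha)z_0+\alpha\bar z,\qquad z_1'=(1-\beta)z_1+\beta\bar z.
$$
The map $(\alpha,\beta)\mapsto x_1'-x_0'$ is an affine bijection of $\mathbb R^2$ onto the span of $x_0-\bar x$ and $x_1-\bar x$. By degeneracy, we can let $(\alpha,\beta)\to(0,0)$ through positive pairs for which $x_1'-x_0'\in\Theta_\rho$. Radial continuity gives $\varphi(z_i')\to0$. By the preceding paragraph and lower semicontinuity,
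$$
\varphi(z_t)\le\liminf\big((1-t)\varphi(z_0')+t\varphi(z_1')\big)=0 .
$$
Hence $z_t\in G$.

**Construction when (iii) fails.** Now $Y$ is nonreflexive and $\rho$ is not degenerate.

*Step 1: Coordinates in $X$.* There are a two-dimensional subspace $E$ and a nonempty open subset $U$ of $E$ disjoint from $\Theta_\rho$. The relatively closed sets
$$
U_n=\{h\in U:\ \rho(th)\ge t^2/n\ \text{ for }0<t\le1/n\}
$$
cover $U$, so some $U_n$ has interior in $E$. Choose a basis $k_0,k_1$ of $E$ such that $k_0+\lambda k_1\in U_n$ for $|\lambda|\le1$. Put $h_i=k_i/(2n)$ and $c=1/(4n^3)$. Since $\rho$ is even, $\rho(ah_0+bh_1)\ge ca^2$ whenever $|b|\le|a|\le2$. Consequently,
$$
a^2-b^2\le c^{-1}\rho(ah_0+bh_1)\qquad(|a|\le2,\ b\in\mathbb R).\tag{11}
$$

*Step 2: The multifunction.* Write $Y=Y_0\oplus\mathbb Re$, where $Y_0$ is a closed hyperplane. The space $Y_0$ is nonreflexive. By James' theorem, there is $f\in Y_0^*$ of norm one that does not attain its norm. The function
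$$
p(v)=\|v\|-f(v)\qquad(v\in Y_0)
$$
is continuous and sublinear, and $p(v)>0$ for $v\neq0$. On the other hand, there are $v_n\in Y_0$ with $f(v_n)=1$ and $p(v_n)\to0$.

Write points of $E\times Y$ as $z=(ah_0+bh_1,\ v+\lambda e)$ with $v\in Y_0$. Define
$$
K=\{z\in E\times Y:\ |a|\le1,\ 0\le b\le1,\ |\lambda|\le1,\ p(v)\le b,\ f(v)\le2\},
$$
$$
\Phi(z)=\lambda^2+b^2-a^2-f(v).
$$
Let $F$ be the multifunction with graph $G=\{z\in K:\Phi(z)\le0\}$.

The set $K$ is closed and convex. It is bounded, since $\|v\|=p(v)+f(v)\le3$ on $K$. Thus $G$ is closed and bounded. If $|a|\le1$ and $0<b\le1$, then $v_n\in F(ah_0+bh_1)$ for large $n$. If $b=0$, the constraint $p(v)\le b$ forces $v=0$, so
$$
F(ah_0)=\{\lambda e:\ |\lambda|\le|a|\}\qquad(|a|\le1).\tag{12}
$$
Hence $\operatorname{Dom}F$ is the parallelogram $|a|\le1$, $0\le b\le1$.

*Step 3: The envelope is paraconvex.* We claim that
$$
\varphi(z)\le\max\{\Phi(z),0\}\qquad(z\in K).\tag{13}
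$$
Let $z\in K$ with $\Phi(z)>0$. For small $\varepsilon>0$, put
$$
b_\varepsilon=(1-\varepsilon)b+\varepsilon,\qquad r_\varepsilon=\lambda^2+b_\varepsilon^2-a^2-(1-\varepsilon)f(v).
$$
Then $r_\varepsilon\to\Phi(z)$, so $r_\varepsilon>0$ for small $\varepsilon$. Choose $n$ with $r_\varepsilon p(v_n)\le\varepsilon$, and put $v^\varepsilon=(1-\varepsilon)v+r_\varepsilon v_n$. We have
$$
p(v^\varepsilon)\le b_\varepsilon\le1,\qquad f(v^\varepsilon)=\lambda^2+b_\varepsilon^2-a^2\le2 .
$$
Therefore $(ah_0+b_\varepsilon h_1,\ v^\varepsilon+\lambda e)\in G$. Moreover, $b_\varepsilon\to b$. Since $\|v_n\|=1+p(v_n)$,
$$
\|v^\varepsilon-v\|\le\varepsilon\|v\|+r_\varepsilon+\varepsilon\to\Phi(z).
$$
This proves (13).

For $z_0,z_1\in G$, we have $z_t\in K$, and (11) gives
$$
\begin{aligned}
\Phi(z_t)&=(1-t)\Phi(z_0)+t\Phi(z_1)+t(1-t)\big[(a_1-a_0)^2-(b_1-b_0)^2-(\lambda_1-\lambda_0)^2\big]\\
&\le c^{-1}t(1-t)\rho(x_1-x_0).
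\end{aligned}
$$
By (13) and Lemma 2.1(i), $\varphi$ is $(\rho,c^{-1})$-paraconvex. So (a)–(d) hold.

*Step 4: The multifunction is not paraconvex.* By (12), $se\in F(sh_0)\cap F(-sh_0)$ for $0<s\le1$, while $F(0)=\{0\}$. If (1) held for some modulus function $\rho'$ and some $\kappa$, then $t=\frac12$ would give
$$
s\|e\|\le\tfrac\kappa4\rho'(2sh_0)=o(s),
$$
which is impossible. Thus (i) fails. □

**Corollary 5.3** *Let $\dim X\ge2$ and $\rho=\|\cdot\|^\gamma$ with $1<\gamma\le2$. The conditions of Theorem 4.1 characterize $\rho$-paraconvexity among closed multifunctions $X\rightrightarrows Y$ if and only if $Y$ is reflexive.*

In particular, the equivalences in [16, Proposition 2.2 and Theorems 5.3, 5.4] fail for the Asplund spaces $X=\mathbb R^2$ and $Y=c_0$, with $\rho=\|\cdot\|^2$. By Lemma 2.1(iii), the counterexample even has convex values and is norm-to-weak closed.

## 6 Coderivatives of Sums

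For $z\in G$, put
$$
D^*F(z)(y^*)=\{x^*:\ (x^*,-y^*)\in N^\uparrow_G(z)\}.
$$
When the envelope is paraconvex, Theorem 3.1 shows that the Fréchet and Bouligand cones define the same coderivative.

The sum rule of [16, Theorem 6.1], whose proof rests on [14], assumes two conditions. The first is a local estimate of $\varphi_{F_1+F_2}$ by a multiple of $\varphi_{F_1}+\varphi_{F_2}$. The second is a condition of Attouch–Brezis type [1]. For closed convex graphs, the second condition alone suffices [13, Theorem 8.1]. We show that the same holds in the present setting.

**Theorem 6.1** *Let $F_1,F_2:X\rightrightarrows Y$ be closed multifunctions between Banach spaces, with $\rho$-paraconvex envelopes. Let $\bar y_i\in F_i(\bar x)$ and $S=F_1+F_2$. Suppose that $\mathbb R_+(C_{F_1}-C_{F_2})$ is a closed subspace of $X$. Then*
$$
\varphi_S(x,y_1+y_2)\le\varphi_{F_1}(x,y_1)+\varphi_{F_2}(x,y_2)\qquad(x\in X,\ y_1,y_2\in Y),\tag{14}
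$$
*the envelope $\varphi_S$ is $\rho$-paraconvex, and for all $y^*\in Y^*$,*
$$
D^*S(\bar x,\bar y_1+\bar y_2)(y^*)=D^*F_1(\bar x,\bar y_1)(y^*)+D^*F_2(\bar x,\bar y_2)(y^*).\tag{15}
$$
*The subspace assumption holds, in particular, if $\mathbb R_+(\operatorname{Dom}F_1-\operatorname{Dom}F_2)$ is a closed subspace.*

*Proof* The last statement follows from $\operatorname{Dom}F_i\subseteq C_{F_i}\subseteq\operatorname{cl}\operatorname{Dom}F_i$.

Let $G_i=\operatorname{gph}F_i$, and let $\kappa$ be a common constant in (2). The multifunction $H(x_1,x_2)=F_1(x_1)\times F_2(x_2)$ is closed. Its envelope is $\varphi_{F_1}(x_1,y_1)+\varphi_{F_2}(x_2,y_2)$, which is paraconvex for the modulus $\rho(x_1)+\rho(x_2)$. Hence Lemma 5.1 applies to $H$, with $A(x_1,x_2)=x_1-x_2$, at every point $(x,x)$ with $x\in C_{F_1}\cap C_{F_2}$.

To prove (14), we may assume that $x$ lies in this intersection. Choose $(u_i^n,v_i^n)\in G_i$ with $u_i^n\to x$ and $\|y_i-v_i^n\|\to\varphi_{F_i}(x,y_i)$. By Lemma 5.1, we can move these points within $G_1$ and $G_2$, by amounts tending to zero, so that $u_1^n=u_2^n$. This gives (14). By (14) and Lemma 2.1(i), $\varphi_S$ is $(\rho,2\kappa)$-paraconvex. Theorem 3.1 therefore applies to $S$, although $S$ need not be closed.

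The inclusion $\supseteq$ in (15) follows by adding the inequalities (3) for $F_1$ and $F_2$. Conversely, let $x^*$ belong to the left side of (15). Put $\bar z_i=(\bar x,\bar y_i)$ and $T_i=T^\uparrow_{G_i}(\bar z_i)$. For $e_i=(h_i,k_i)\in Z$, define
$$
\Lambda(e_1,e_2)=\langle x^*,h_1\rangle-\langle y^*,k_1+k_2\rangle .
$$
Let $c$ be given by Lemma 5.1 for $H$ at $(\bar x,\bar x)$, with $R>\|\bar y_1\|+\|\bar y_2\|$.

Take $e_i\in T_i$ and $t_n\downarrow0$. There are $e_i^n\to e_i$ with $\bar z_i+t_ne_i^n\in G_i$. For large $n$, moving this pair by at most $ct_n\|h_1^n-h_2^n\|$ gives points $z_i^n=(x^n,y_i^n)\in G_i$ with a common first coordinate. Since $\|x^n-\bar x\|=O(t_n)$, inequality (3) for $S$ yields
$$
\Lambda(z_1^n-\bar z_1,z_2^n-\bar z_2)\le2\kappa\|y^*\|\rho(x^n-\bar x)=o(t_n).
$$
Dividing by $t_n$ and passing to the limit, we obtain
$$
\Lambda(e_1,e_2)\le\beta\|h_1-h_2\|\qquad(e_i\in T_i),
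$$
where $\beta=c\|\Lambda\|$. The cones $T_i$ are convex, so
$$
q(h)=\inf\{\beta\|h+h_1-h_2\|-\Lambda(e_1,e_2):\ e_i\in T_i\}
$$
is sublinear, with $|q(h)|\le\beta\|h\|$. By the Hahn–Banach theorem, there is $x_2^*\in X^*$ with $x_2^*\le q$. Evaluating at $h=h_2-h_1$ gives
$$
\Lambda(e_1,e_2)\le\langle x_2^*,h_1-h_2\rangle\qquad(e_i\in T_i).
$$
Taking $e_1=0$ shows that $x_2^*\in D^*F_2(\bar z_2)(y^*)$. Taking $e_2=0$ shows that $x^*-x_2^*\in D^*F_1(\bar z_1)(y^*)$. □

**Remark 6.1** The subspace assumption cannot simply be deleted, even for convex graphs in $\mathbb R^2$. Let $F_1(x)=[-\sqrt x,\infty)$ for $x\ge0$ and $F_2(x)=\{0\}$ for $x\le0$, with empty values elsewhere. At the origin, with $y^*=1$, the left side of (15) is $\mathbb R$ and the right side is empty.

**Open problem** *For closed paraconvex multifunctions between arbitrary Banach spaces, is there an exact limiting formula for $D^*(F_1+F_2)$ that needs no qualification condition?*

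## 7 Conclusions

For closed multifunctions between arbitrary Banach spaces, paramonotonicity of the truncated Clarke normal cone is equivalent to paraconvexity of the envelope. It forces paraconvexity of every such multifunction exactly when the image space is reflexive or the modulus is degenerate. In the remaining cases, a characterization is recovered by testing the normal cones along lines. For closed multifunctions, the weaker envelope property already gives regularity of the graph and, under a single Attouch–Brezis type condition, the exact coderivative sum rule.

## References

1. Attouch, H., Brezis, H.: Duality for the sum of convex functions in general Banach spaces. In: Aspects of Mathematics and its Applications, pp. 125–133. North-Holland, Amsterdam (1986)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis, 2nd edn. SIAM, Philadelphia (1990)
3. Correa, R., Jofré, A., Thibault, L.: Subdifferential monotonicity as characterization of convex functions. Numer. Funct. Anal. Optim. **15**, 531–535 (1994)
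4. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
5. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. **30**, 51–56 (1989)
6. Huang, H.: Coderivative conditions for error bounds of γ-paraconvex multifunctions. Set-Valued Var. Anal. **20**, 567–579 (2012)
7. Huynh, T.K., Huynh, V.N.: Stochastic model-based methods for minimizing paraconvex functions. arXiv:2609.35095 (2026)
8. James, R.C.: Characterizations of reflexivity. Studia Math. **23**, 205–216 (1964)
9. Jourani, A.: Open mapping theorem and inversion theorem for γ-paraconvex multivalued mappings and applications. Studia Math. **117**, 123–136 (1996)
10. Jourani, A.: Subdifferentiability and subdifferential monotonicity of γ-paraconvex functions. Control Cybernet. **25**, 721–737 (1996)
11. Mokhtar-Kharroubi, H.: Characterizations and classification of paraconvex multimaps. Control Cybernet. **51**, 303–325 (2022)
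12. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
13. Mordukhovich, B.S., Nam, N.M., Rector, R.B., Tran, T.: Variational geometric approach to generalized differential and conjugate calculi in convex analysis. arXiv:1606.08749 (2016)
14. Ngai, H.V., Luc, D.T., Théra, M.: Approximate convex functions. J. Nonlinear Convex Anal. **1**, 155–176 (2000)
15. Ngai, H.V., Penot, J.-P.: Paraconvex functions and paraconvex sets. Studia Math. **184**, 1–29 (2008)
16. Ngai, H.V., Tron, N.H., Vu, N.V., Théra, M.: Variational analysis of paraconvex multifunctions. J. Optim. Theory Appl. **193**, 180–218 (2022)
17. Penot, J.-P.: Subconvex functions, relations and sets. J. Convex Anal. **29**, 1225–1250 (2022)
18. Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. **1**, 130–143 (1976)
19. Rolewicz, S.: On γ-paraconvex multifunctions. Math. Japon. **24**, 293–300 (1979/80)
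20. Ursescu, C.: Multifunctions with convex closed graph. Czechoslovak Math. J. **25**, 438–441 (1975)
21. Zagrodny, D.: Approximate mean value theorem for upper subderivatives. Nonlinear Anal. **12**, 1413–1428 (1988)
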